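# Probability Matrix Estimation for Graphons with Spectral Decay under Non-Uniform Node Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider graphons whose $k$th eigenvalue is $O(k^{-\alpha})$, $\alpha>1/2$, and estimate the probability matrix when the latent variables are independent draws from a density $p$. For every $p$ and every number of nodes $n\ge2$, we determine the minimax risk up to constants that depend on neither. For a fixed density, the rate $n^{-(2\alpha-1)/(2\alpha)}$ of uniform sampling holds if and only if $p$ is essentially bounded. The worst case over densities does not tend to zero, contrary to a theorem stated by Chen and Lei. We also determine the worst-case risk of universal singular value thresholding up to logarithmic factors, and show that it can exceed the minimax risk by a power of $n$. For $\alpha>1$, assuming the planted clique conjecture, a polynomial computational-statistical gap occurs along a sequence of sampling distributions that converges to the uniform one in total variation.

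## 1 Introduction

An observed network usually covers a sample of a larger population, and the sample need not be representative. A survey may oversample a minority group, and a crawler may favor active accounts. It is therefore useful to know which guarantees for network estimation survive a change in how the nodes are sampled.

We describe the population by a graphon, a symmetric measurable function $W:[0,1]^2\to[0,1]$. We describe the sampling by a distribution $P$ on $[0,1]$ with density $p$. Draw $\xi_1,\dots,\xi_n$ independently from $P$ and put
$$M_{uv}=W(\xi_u,\xi_v)\mathbf 1(u\ne v).$$
Given $M$, the adjacency matrix $A$ is symmetric with zero diagonal and independent Bernoulli$(M_{uv})$ entries above it. Only $A$ is observed. The risk of an estimator is
$$R(\widehat M;W,P)=n^{-2}E\|\widehat M-M\|_F^2 .$$
Let $\mathcal W(\alpha)$ be the class of graphons whose eigenvalues on $L_2([0,1])$ decay at least as fast as $k^{-\alpha}$. We study
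$$R_n(P)=\inf_{\widehat M}\sup_{W\in\mathcal W(\alpha)}R(\widehat M;W,P).$$

**Previous Work.** For block models and Hölder graphons, the minimax rates are due to Gao et al. (2015) and Klopp et al. (2017). The upper bounds hold for every distribution of the latent variables. Universal singular value thresholding (USVT) runs in polynomial time but has slower guarantees (Chatterjee, 2015; Xu, 2018). Luo and Gao (2024) give low-degree evidence that a gap is unavoidable.

Chen and Lei (2024) find a different picture for $\mathcal W(\alpha)$ under uniform sampling. USVT has risk $O(n^{-(2\alpha-1)/(2\alpha)})$, and for $\alpha>1$ they prove a lower bound that matches up to a logarithmic factor. They connect the absence of a gap to the invariance of the spectrum under measure-preserving maps. Their Theorem 6 states that $n^{-(2\alpha-1)/(2\alpha)}$ is also the minimax rate over all distributions of the latent variables. Its proof treats the lower bound only. Later work on spectral estimators considers other losses (Klopp and Noskov, 2025; Tang and Cape, 2025).

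Non-uniform sampling has been studied in neighboring problems. Ma et al. (2023) obtain minimax rates for kernel regression under covariate shift. Salakhutdinov and Srebro (2010) show that the unweighted trace norm performs poorly in matrix completion when a small submatrix is heavily sampled. In those problems one can see which observations come from the oversampled region. Here that information is latent.

**Contributions.** We determine how far the results of Chen and Lei extend to other sampling densities. Put $\gamma=1/(2\alpha)$, and let $h_i$ be the upper $2^{-i}$-quantile of $p(\xi_1)$. For all $\alpha>1/2$, $n\ge2$ and $p$, we prove
$$R_n(P)\asymp\frac1n\sum_{i\ge1}2^{-i}\max_{j\ge i}\min\big\{n2^{-j},\,(n2^ih_ih_j)^\gamma\big\}.$$
The upper bound is attained by an exponential-time estimator that knows neither $P$ nor $\alpha$. The lower bound holds even if both $P$ and $W$ are known.

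For $p\equiv1$ the formula gives $n^{-(2\alpha-1)/(2\alpha)}$, with no logarithm and for every $\alpha>1/2$. Every fixed unbounded density gives a slower rate. Sufficiently concentrated densities give a risk of constant order, so the upper bound in Theorem 6 of Chen and Lei is false.

We give a similar formula, up to logarithmic factors, for USVT, and a lower bound for polynomial-time estimators under the planted clique conjecture. As an illustration, let $\alpha=2$, and let a group that is oversampled by a factor $n^{1/4}$ make up a share $n^{-1/8}$ of the sample. The minimax rate is $n^{-11/16}$. USVT has risk $O(n^{-5/8})$, and under the conjecture no polynomial-time estimator has worst-case risk $o(n^{-5/8})$.

**Organization.** Section 2 introduces the class, the rates and three examples. Section 3 contains the theorems and Section 4 their proofs. Section 5 discusses what remains open. Proofs of lemmas, calculations for the examples and quoted results are in Appendices A, B and C.

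**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The matrix $H_\tau(Y)$ is obtained from $Y$ by setting all singular values below $\tau$ to zero. The *mass* of a set is its $P$-measure. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and the constant $L$ below. In particular, $P$ may depend on $n$. The absolute constant $C_1\ge1$ is that of Proposition C.1.

## 2 Spectral Decay and Node Sampling

### 2.1 The graphon class

The integral operator of $W$ on $L_2([0,1])$, with Lebesgue measure, has orthonormal eigenfunctions $\varphi_k$ and eigenvalues $|\omega_1|\ge|\omega_2|\ge\cdots$.

**Definition 1.** Fix $\alpha>1/2$ and $L>0$. The class $\mathcal W(\alpha)$ consists of the graphons with $|\omega_k|\le Lk^{-\alpha}$ for all $k$.

Chen and Lei add a regularity condition on the diagonal of $W$. Our upper bounds do not need it. Our lower bounds use step graphons with finitely many cells, which satisfy it. All results therefore hold for either version of the class.

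A change of variables can make the $\xi_u$ uniform. It does not preserve Lebesgue measure, however, so it changes the eigenvalues.

### 2.2 Levels of a sampling density

For $i\ge1$ let
$$h_i=\inf\{t\ge0:P(p>t)\le2^{-i}\}.$$
Since $P(p\le t)\le t$, we have $1/2\le h_1\le h_2\le\cdots<\infty$. Also $P(p>h_i)\le2^{-i}\le P(p\ge h_i)$. As $P$ has no atoms, we can choose $x_i$ so that
$$G_i=\{p>h_i\}\cup\{x<x_i:p(x)=h_i\}$$
has mass $2^{-i}$. These sets decrease with $i$. Put $G_0=[0,1]$ and call $S_i=G_{i-1}\setminus G_i$ the $i$th *level*. Then
$$P(S_i)=P(G_i)=2^{-i},\qquad p\ge h_i\text{ on }G_i,\qquad p\le h_i\text{ off }G_i. \tag{1}$$

**Definition 2.** With $\gamma=1/(2\alpha)\in(0,1)$, put
$$\kappa_i=\max_{j\ge i}\min\{n2^{-j},(n2^ih_ih_j)^\gamma\},\qquad \Psi_n(P)=\frac1n\sum_{i\ge1}2^{-i}\kappa_i,$$
$$\Phi_n(P)=\frac1n\max_{j\ge i\ge1}\min\{n2^{-i-j},(nh_ih_j)^\gamma\},$$
$$\Gamma_n(P)=\frac1n\max_{i\ge1}\min\{\sqrt n\,2^{-i},(nh_i^2)^\gamma\}.$$

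We will see that $\Psi_n$ is the minimax rate, $\Phi_n$ is the rate of USVT up to logarithms, and $\Gamma_n$ is a computational lower bound. Taking $i=j=1$ shows that for $n\ge2$,
$$\kappa_1\ge(n/2)^\gamma,\qquad n\Phi_n\ge n^\gamma/4,\qquad n\Gamma_n\ge n^{\min(\gamma,1/2)}/4. \tag{2}$$

The following examples are computed in Appendix B.

**Example 1 (Power laws).** Fix $b\in(0,1)$, and let $p(x)=(1-b)x^{-b}$ and $s=b/(1-b)$. With constants depending also on $b$,
$$\Psi_n\asymp\Phi_n\asymp n^{-(2\alpha-1)/(2\alpha+s)}.$$

**Example 2 (An oversampled group).** Let $t\ge1$ and $0<\mu\le1/2$. Let $P_{t,\mu}$ have density $t$ on $[0,\mu/t]$ and constant density elsewhere. Its total variation distance from the uniform distribution is at most $\mu$, and
$$\Psi_n\asymp n^{\gamma-1}+\min\{\mu,\ n^{\gamma-1}t^\gamma\}+\min\{\mu^2,\ n^{\gamma-1}\mu^{1-\gamma}t^{2\gamma}\}. \tag{3}$$
The order of $\Phi_n$ is given by the same expression without the factor $\mu^{1-\gamma}$.

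**Example 3 (A Gaussian shift).** Suppose that a latent trait is $N(0,1)$ in the population and $N(\theta,1)$ in the sample, for a fixed $\theta>0$. Map it to $[0,1]$ by the standard normal distribution function. With constants depending also on $\theta$,
$$\Psi_n\asymp n^{\gamma-1}e^{\gamma\theta\sqrt{(2-2\gamma)\log n}},\qquad\text{and for }\alpha>1,\qquad \Gamma_n\asymp n^{\gamma-1}e^{\gamma\theta\sqrt{(4-8\gamma)\log n}} .$$

## 3 Main Results

The nodes in $G_{i-1}$ span a submatrix with about $n2^{1-i}$ rows. The noise in this submatrix has operator norm $O(\sqrt{n2^{-i}})$, so it should be thresholded at that scale. The levels are not observed, but they can be described with $O(n)$ bits. We can thus afford, statistically, to choose them by validation.

> **Algorithm 1 (Thresholding by levels).**
>
> 1. Color the unordered pairs of nodes red or blue by independent fair coins. Put $\tilde A_{uv}=2A_{uv}\mathbf 1(uv\text{ is red})$.
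> 2. Let $\mathcal Z=\{z\in\{1,2,\dots\}^n:\sum_uz_u\le4n\}$. For $z\in\mathcal Z$, put $U_i=\{u:z_u=i\}$ and $V_i=\{u:z_u\ge i\}$. For each nonempty $U_i$, apply $H_\tau$ with $\tau=4C_1\sqrt{|V_i|}$ to the block $\tilde A[U_i,V_i]$, and clip the entries to $[0,1]$.
> 3. Order each pair as $(u,v)$ with $z_u\le z_v$, breaking ties by $u<v$. Assign it the $(u,v)$ entry of block $z_u$. This defines a symmetric matrix $\widehat M^z$ with zero diagonal.
> 4. Choose $\hat z\in\mathcal Z$ to minimize $\sum_{uv\text{ blue}}(A_{uv}-\widehat M^z_{uv})^2$. Output $\widehat M^{\hat z}$ on the blue pairs.
> 5. Exchange the colors and repeat, to obtain the output on the red pairs.

**Theorem 1.** Let $\alpha>1/2$ and $n\ge2$, and let $P$ have a density. The output of Algorithm 1 satisfies
$$\sup_{W\in\mathcal W(\alpha)}R(\widehat M;W,P)\lesssim\Psi_n(P).$$

A single graphon gives the matching lower bound.

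**Theorem 2.** Under the same conditions there is a step graphon $W\in\mathcal W(\alpha)$, depending on $n$ and $P$, such that
$$\inf_{\widehat M}R(\widehat M;W,P)\gtrsim\Psi_n(P).$$
Consequently $R_n(P)\asymp\Psi_n(P)$.

**Corollary 3.** Let $\alpha>1/2$.

(a) Fix a density $p$. If $p$ is essentially bounded, then $R_n(P)\asymp n^{\gamma-1}$, with constants depending also on $p$. Otherwise $n^{1-\gamma}R_n(P)\to\infty$.

(b) If $P_n$ is uniform on $[0,n^{-\alpha}]$, then $R_n(P_n)\asymp1$.

**Remark.** Part (b) contradicts the upper bound in Theorem 6 of Chen and Lei (2024). It does not affect their lower bounds or their upper bound for uniform sampling.

**Spectral Thresholding.** The estimator $\widehat M^{\rm USVT}$ is $H_\tau(A)$, clipped to $[0,1]$ and with its diagonal set to zero. We take $\tau=C_2\sqrt n$ for any fixed $C_2\ge4C_1$. Constants in statements about USVT may depend on $C_2$.

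**Theorem 4.** Let $\alpha>1/2$. For all $n\ge n_0(\alpha,L,C_2)$ and every $P$ with a density,
$$\frac{\Phi_n(P)}{\log n}\lesssim\sup_{W\in\mathcal W(\alpha)}R(\widehat M^{\rm USVT};W,P)\lesssim\Phi_n(P)\log n .$$
If $p\le t$, the supremum is also $\lesssim n^{\gamma-1}t^{2\gamma}$.

Thus USVT is within a logarithmic factor of optimal in Example 1. In Example 2, take $t=1/\mu=n^\epsilon$ with $\epsilon>0$ small. Then USVT misses the minimax rate by a power of $n$, for every $\alpha>1/2$.

**A Computational Gap.** Let $\mathrm{PC}(n,\pi)$ be the following random graph. Each node joins a set $K$ independently with probability $\pi$. All pairs inside $K$ are edges, and the other pairs are edges independently with probability $1/2$. We use the planted clique conjecture in this binomial form. See Brennan et al. (2018) for background.

**Assumption 1.** If $\pi_n=o(n^{-1/2})$, then no randomized polynomial-time test distinguishes $\mathrm{PC}(n,\pi_n)$ from $G(n,1/2)$ with both error probabilities tending to zero.

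**Theorem 5.** Suppose that Assumption 1 holds. Let $\alpha>1/2$, and let $(P_n)$ be any sequence of distributions with densities. No randomized polynomial-time estimator satisfies
$$\sup_{W\in\mathcal W(\alpha)}R(\widehat M;W,P_n)=o(\Gamma_n(P_n)).$$

**Corollary 6.** Let $\alpha>1$ and $P_n=P_{t,\mu}$, where $t=t_n$ and $\mu=\mu_n$ satisfy $(nt^2)^\gamma\le\mu\sqrt n$ for large $n$. Then
$$R_n(P_n)\asymp n^{\gamma-1}\big(t^\gamma+\mu^{1-\gamma}t^{2\gamma}\big).$$
USVT has worst-case risk $O(n^{\gamma-1}t^{2\gamma})$. Under Assumption 1, no polynomial-time estimator has worst-case risk $o(n^{\gamma-1}t^{2\gamma})$.

For instance, take $t=n^{(\alpha-1)/4}$ and $\mu=n^{-(\alpha-1)/(4\alpha)}$. Then $P_n$ tends to the uniform distribution in total variation. The minimax rate is $n^{-(7\alpha-3)/(8\alpha)}$, while the polynomial-time rate under Assumption 1 is $n^{-(6\alpha-2)/(8\alpha)}$.

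A gap can also occur for a fixed distribution. In Example 3 with $\alpha>3/2$, the ratio $\Gamma_n/\Psi_n$ grows faster than every power of $\log n$, however small $\theta>0$ is.

## 4 Proofs

The four lemmas in this section are proved in Appendix A.

### 4.1 Proof of the Upper Bound (Theorem 1)

The first lemma is a standard fact about thresholding; compare Xu (2018, Theorem 1).

**Lemma 7.** If $\|Y-X\|_{op}\le\tau/2$, then for every matrix $N$ of the same size,
$$\|H_\tau(Y)-X\|_F^2\le64\|X-N\|_F^2+16\tau^2\operatorname{rank}N .$$

The second lemma transfers spectral decay from Lebesgue measure to $P$. A kernel has rank at most $k$ if it is a sum of $k$ products $f(x)g(y)$. For $\sigma>0$, put
$$\rho_i(\sigma)=\max_{j\ge i}\min\{2^{-i-j}/\sigma,\ (h_ih_j/\sigma)^\gamma\}.$$
Then $\kappa_i=\rho_i(2^{-i}/n)$ and $n\Phi_n=\max_i\rho_i(1/n)$.

**Lemma 8.** Let $W\in\mathcal W(\alpha)$.

(a) Suppose that $p\le s$ on $S$ and $p\le t$ on $T$. For each integer $k\ge1$ there is a kernel $B$ of rank at most $k$, vanishing off $S\times T$, with
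$$\iint_{S\times T}(W-B)^2\,dP\,dP\lesssim st\,k^{1-2\alpha},\qquad\int B(x,x)^2\,dP\le kP(T).$$

(b) For $i\ge1$ and $\sigma>0$ there is a kernel $B_i$ of rank at most $\lceil\rho_i(\sigma)\rceil$, vanishing off $S_i\times G_{i-1}$, with
$$\iint_{S_i\times G_{i-1}}(W-B_i)^2\,dP\,dP\lesssim\sigma\rho_i(\sigma),\qquad\int B_i(x,x)^2\,dP\le2^{1-i}\lceil\rho_i(\sigma)\rceil.$$

*Proof of Theorem 1.* Let $z^*_u$ be the level of $\xi_u$. Define $U_i$, $V_i$ and $\widehat M^{z^*}$ from $z^*$ as in Algorithm 1, whether or not $z^*\in\mathcal Z$.

*The true levels.* Given $\xi$, the entries of $\tilde A-M$ above the diagonal are independent, centered and bounded by $2$. By Proposition C.1, its $V_i\times V_i$ block has norm at most $C_1\sqrt{|V_i|}$, except with probability $4e^{-|V_i|}$. The same bound then holds for the $U_i\times V_i$ block. Because of the clipping, the exceptional event contributes at most $4|V_i|^2e^{-|V_i|}\le4|V_i|$ to the expected squared error on this block.

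Take $B_i$ from Lemma 8(b) with $\sigma=2^{-i}/n$. Apply Lemma 7 with $X=M[U_i,V_i]$ and $N=(B_i(\xi_u,\xi_v))$. Treating the entries with $u\ne v$ and $u=v$ separately gives
$$E\|X-N\|_F^2\lesssim n2^{-i}\kappa_i+n2^{-i}\lceil\kappa_i\rceil .$$
Also $\operatorname{rank}N\le\lceil\kappa_i\rceil$ and $E|V_i|=n2^{1-i}$. Clipping does not increase the error, so summing over $i$ yields
$$E\|\widehat M^{z^*}-M\|_F^2\lesssim n\sum_i2^{-i}(\kappa_i+1)=n^2\Psi_n+n. \tag{4}$$

The $z^*_u$ are independent geometric variables with parameter $1/2$. By Hoeffding's inequality,
$$\Pr(z^*\notin\mathcal Z)=\Pr(\mathrm{Bin}(4n,1/2)<n)\le e^{-n/2}.$$
Every candidate has squared error at most $n^2$. Hence the bound (4) also holds for $E\min_{z\in\mathcal Z}\|\widehat M^z-M\|_F^2$.

*Validation.* Condition on $\xi$, the colors and the red entries. This fixes all the candidates. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to sums over blue pairs, and let $F$ be a candidate closest to $M$. Let $Z$ be the maximum of
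$$|\langle A-M,\widehat M^z-F\rangle|\,/\,\|\widehat M^z-F\|$$
over $z\in\mathcal Z$, with $0/0=0$. Since $|\mathcal Z|=\binom{4n}n\le16^n$, Hoeffding's inequality and a union bound give $EZ^2\lesssim n$. By the choice of $\hat z$,
$$\begin{aligned}\|\widehat M^{\hat z}-M\|^2&\le\|F-M\|^2+2Z\|\widehat M^{\hat z}-F\|\\&\le\tfrac32\|F-M\|^2+\tfrac12\|\widehat M^{\hat z}-M\|^2+4Z^2 .\end{aligned}$$
Thus $\|\widehat M^{\hat z}-M\|^2\le3\|F-M\|^2+8Z^2$. The expected error on the blue pairs is therefore $\lesssim n^2\Psi_n+n$, and the same holds on the red pairs. By (2), $n\lesssim n^2\Psi_n$. ∎

### 4.2 Proof of the Lower Bound (Theorem 2)

We encode independent signs in each latent variable and make each sign too weak to be recovered. Bounding the risk one sign at a time is Assouad's method (see Tsybakov, 2009). The main task is to do this at many levels at once without violating the eigenvalue bound.

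Split $S_{i+1}$ into sets $X_i$ and $Y_i$, each of mass $2^{-i-2}$. All these sets are disjoint, and $p\ge h_i$ on $X_i\cup Y_i$ by (1).

Given $i,j,k\ge1$, partition $Y_j$ into sets $T_1,\dots,T_k$ of equal mass. Partition $X_i$ into $2^k$ cells of equal mass, indexed by $\{-1,1\}^k$. Let $\varepsilon(x)$ be the index of the cell containing $x$, with $\varepsilon(x)=0$ off $X_i$. Define
$$Q_{ijk}(x,y)=\sum_{l=1}^k\big[\varepsilon_l(x)\mathbf 1_{T_l}(y)+\mathbf 1_{T_l}(x)\varepsilon_l(y)\big].$$
This kernel equals $\pm1$ on $(X_i\times Y_j)\cup(Y_j\times X_i)$ and vanishes elsewhere. In the next two lemmas, operator norms refer to Lebesgue measure.

**Lemma 9.** The kernel $Q_{ijk}$ has rank at most $2k$, and $\|Q_{ijk}\|_{op}^2\le2^{-i-j}/(kh_ih_j)$.

**Lemma 10.** There is a power of two $c=c(\alpha,L)\le1/4$ with the following property. Let $k_1,\dots,k_q\ge1$ be distinct powers of two. Let $Q_1,\dots,Q_q$ be symmetric step kernels with $\operatorname{rank}Q_r\le2k_r$, $\|Q_r\|_{op}\le k_r^{-\alpha}$ and $|\sum_rQ_r|\le1$. Then $c(1+\sum_rQ_r)\in\mathcal W(\alpha)$.

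*Proof of Theorem 2.*

*Choice of levels.* The set $\mathcal I_0=\{i:\kappa_i\ge1\}$ is finite, because $\kappa_i\le n2^{-i}$. It contains $1$ by (2). For $i\in\mathcal I_0$, let $k_i$ be the largest power of two not exceeding $\kappa_i$. For each value taken by $k_i$, keep only the smallest index with that value. Call the resulting set $\mathcal I$.

Indices outside $\mathcal I_0$ contribute at most $1/2\le\kappa_1/2$ to $\sum_i2^{-i}\kappa_i$, so omitting them loses at most a factor $2$. Rounding $\kappa_i$ to $k_i$ loses at most another factor $2$. So does passing to $\mathcal I$, since the weights $2^{-i}$ are geometric. Hence
$$\sum_{i\in\mathcal I}2^{-i}k_i\ge n\Psi_n/8. \tag{5}$$

*The graphon.* For $i\in\mathcal I$, let $j_i$ attain the maximum defining $\kappa_i$. Then $k_i\le n2^{-j_i}$ and $k_i^{2\alpha}\le n2^ih_ih_{j_i}$. Put
$$\delta_i=\tfrac12\big(k_i2^{j_i}/n\big)^{1/2}\le\tfrac12,\qquad W=c\Big(1+\sum_{i\in\mathcal I}\delta_iQ_{ij_ik_i}\Big).$$
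The summands have disjoint supports. By Lemma 9,
$$\|\delta_iQ_{ij_ik_i}\|_{op}^2\le(n2^ih_ih_{j_i})^{-1}\le k_i^{-2\alpha}.$$
The $k_i$ are distinct, so $W\in\mathcal W(\alpha)$ by Lemma 10.

*The risk.* Fix nodes $u\ne v$, an index $i\in\mathcal I$ and $l\le k_i$. Let $\varepsilon$ and $T_l$ be those of the $i$th summand. Condition on the event $\{\xi_u\in X_i,\ \xi_v\in T_l\}$. Reveal to the estimator every $\xi_w$ with $w\ne u$, and every coordinate of $\varepsilon(\xi_u)$ except the $l$th.

The remaining sign $\zeta=\varepsilon_l(\xi_u)$ is still uniform. The only entries of $M$ left undetermined are
$$M_{uw}=M_{wu}=c(1+\delta_i\zeta)\qquad\text{for }\xi_w\in T_l .$$
Let $m$ be the number of such $w$. Then $Em\le1+n2^{-j_i-2}/k_i$, and so $\delta_i^2Em\le5/16$.

The Kullback–Leibler divergence of Bernoulli$(c+c\delta_i)$ from Bernoulli$(c-c\delta_i)$ is at most their $\chi^2$-divergence. This in turn is at most
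$$\frac{4c^2\delta_i^2}{(c/2)(3/4)}\le3\delta_i^2 .$$
The two conditional laws of $A$ therefore have divergence at most $3\delta_i^2m$. By Proposition C.2 and Jensen's inequality,
$$E\big[(\widehat M_{uv}-M_{uv})^2\mid\xi_u\in X_i,\xi_v\in T_l\big]\ge\tfrac12c^2\delta_i^2\,Ee^{-3\delta_i^2m}\ge\frac{c^2\delta_i^2}{2e}.$$
Summing over $l$, $i$ and $(u,v)$ gives
$$R(\widehat M;W,P)\gtrsim\sum_{i\in\mathcal I}2^{-i-j_i}\delta_i^2=\frac1{4n}\sum_{i\in\mathcal I}2^{-i}k_i .$$
The theorem follows from (5). ∎

### 4.3 Proof of the Bounds for USVT (Theorem 4)

*Upper bounds.* Let $B$ be a kernel of rank at most $k$. Lemma 7, applied with $N=(B(\xi_u,\xi_v))$, and Proposition C.1 give
$$R(\widehat M^{\rm USVT};W,P)\lesssim\iint(W-B)^2\,dP\,dP+\frac1n\int B(x,x)^2\,dP+\frac kn+e^{-n}. \tag{6}$$
If $p\le t$, use Lemma 8(a) with $S=T=[0,1]$ and $k=\lceil(nt^2)^\gamma\rceil$. This proves the last assertion of the theorem.

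In general, put $q=\lceil\log_2n\rceil$. The sets $S_i\times G_{i-1}$ and $G_i\times S_i$ for $i\le q$, together with $G_q\times G_q$, partition the square. Take $B_i$ from Lemma 8(b) with $\sigma=1/n$, and set
$$B(x,y)=\sum_{i\le q}\big[B_i(x,y)+\mathbf 1_{G_i}(x)B_i(y,x)\big].$$
Its rank is at most $2q\lceil n\Phi_n\rceil$. The double integral in (6) is $\lesssim q\Phi_n+4^{-q}$, and $\int B(x,x)^2dP\le2\lceil n\Phi_n\rceil$. By (2), the right side of (6) is $\lesssim\Phi_n\log n$.

*Lower bound.* Let $(i,j)$ attain $\Phi_n$, and let $k$ be the largest power of two not exceeding $n\Phi_n$. Then
$$n^\gamma/8\le k\le n2^{-i-j},\qquad k^{2\alpha}\le nh_ih_j .$$
Put $\delta^2=k2^{i+j}/(n\log n)\le1$ and $W=c(1+\delta Q_{ijk})$. Lemmas 9 and 10 give $W\in\mathcal W(\alpha)$. Write $M=cJ-cI+cD$, where $J$ is the all-ones matrix and $D_{uv}=\delta Q_{ijk}(\xi_u,\xi_v)$.

The following events hold with probability tending to one, uniformly in $P$.

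- The numbers $n_X$ and $n_Y$ of nodes in $X_i$ and $Y_j$ are within a factor $2$ of their means. Indeed, both means are at least $k/2$.
- Every $T_l$ contains at most $6\nu\log n$ nodes, where $\nu=n2^{-j-2}/k\ge1/2$ is the mean count. This follows from a union bound and the binomial tail bound $2^{-x}$, valid for $x\ge6\nu$.
- The $n_X\times k$ matrix of independent signs $\varepsilon_l(\xi_u)$ has norm at most $C_1\sqrt{n2^{-i}}$, and $\|A-M\|_{op}\le C_1\sqrt n$. Both follow from Proposition C.1.

The matrix $D$ is bipartite. Its nonzero block is $\delta$ times the product of the sign matrix and the membership matrix of the sets $T_l$. On the events above,
$$\|D\|_{op}^2\le\delta^2C_1^2n2^{-i}\cdot6\nu\log n=\tfrac32C_1^2n,\qquad\|D\|_F^2=2\delta^2n_Xn_Y\gtrsim\frac{nk}{\log n}.$$
It follows that $\|A-cJ\|_{op}\le2C_1\sqrt n\le\tau/2$. Lemma 7 with $X=N=cJ$ gives $\|H_\tau(A)-cJ\|_F\le4\tau$. Therefore
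$$\|\widehat M^{\rm USVT}-M\|_F\ge c\|D\|_F-4\tau .$$
Since $k/\log n\to\infty$, the right side is $\gtrsim\sqrt{nk/\log n}$ for large $n$. Finally, $k\ge n\Phi_n/2$. ∎

### 4.4 Proof of the Computational Lower Bound (Theorem 5)

Planted clique reductions for statistical problems were developed by Berthet and Rigollet (2013) and Ma and Wu (2015), among others. Our hard instance has many equal communities, as does the prior of Luo and Gao (2024). The final clean-up step is the one used by Alon et al. (1998).

Suppose that a polynomial-time estimator has worst-case risk $\eta_n\Gamma_n$, with $\eta_n\to0$. Let $i$ attain $\Gamma_n$, and let $k$ be the largest power of two not exceeding $n\Gamma_n$. By (2), $k\to\infty$. Choose a power of two $\pi=\pi_n$ such that
$$n\pi^2\to0,\qquad \eta_n/(n\pi^2)\to0,\qquad n\pi\ge n^{1/4}.$$

*The graphon.* For large $n$ we have $\pi\le n^{-1/2}$, so $k\pi\le2^{-i}\le1/2$. Hence $G_i$ contains disjoint sets $I_1,\dots,I_k$ of mass $\pi$. Each has Lebesgue measure at most
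$$\pi/h_i\le(nh_i^2)^{-1/2}\le k^{-\alpha}.$$
By Lemma 10, $W=c(1+\sum_l\mathbf 1_{I_l\times I_l})$ belongs to $\mathcal W(\alpha)$.

*The reduction.* Let $\mathsf G\sim\mathrm{PC}(n,\pi')$ have planted set $K$, where $\pi'=\pi/(1-(k-1)\pi)\le2\pi$. Construct $A$ as follows.

1. Independently for each node, assign each of the labels $2,\dots,k$ with probability $\pi$. With the remaining probability, leave the node unmarked.
2. Copy $\mathsf G$ on pairs of unmarked nodes. Join marked nodes that have the same label. Decide all other pairs by new fair coins.
3. Retain each edge independently with probability $2c$.

Let $K_1$ be the set of unmarked nodes of $K$, and regard these nodes as having label $1$. The labels are then independent, and each of $1,\dots,k$ has probability $\pi$. Given the labels, edges are independent. They have probability $2c$ within a label and $c$ otherwise. This is exactly the model generated by $(W,P_n)$.

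*Recovering the clique.* Run the estimator on $A$. The joint law of $A$ and the labels is unchanged by permuting the names $1,\dots,k$. Hence
$$E\sum_{u\in K_1}\sum_v(\widehat M_{uv}-M_{uv})^2\le\frac{n^2\eta_n\Gamma_n}k\le2\eta_nn=o(n^2\pi^2).$$
With probability tending to one, $|K_1|\ge n\pi/2$. By Markov's inequality, with probability tending to one some row $u\in K_1$ then has squared error $o(n\pi)$. For this row, the set
$$C_u=\{v:\widehat M_{uv}>3c/2\}$$
satisfies $|C_u\triangle K_1|=o(|K_1|)$.

In $\mathsf G$, every node of $K$ has at least $|K_1|-1$ neighbors in $K_1$. With probability tending to one, every node outside $K$ has at most $0.6|K_1|$. This follows from Hoeffding's inequality, given $K$ and the marks, and a union bound. Thus $K$ is exactly the set $\widehat K_u$ of nodes having at least $0.8|C_u|$ $\mathsf G$-neighbors in $C_u$.

*The test.* Run this construction for all pairs $(k,\pi)$ of powers of two with $k\ge1$, $\pi\ge1/n$ and $k\pi\le1/2$, and for all rows $u$. Reject $G(n,1/2)$ if some $\widehat K_u$ is a clique of $\mathsf G$ with at least $3\log_2n$ nodes. This takes polynomial time.

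Under $\mathrm{PC}(n,\pi')$, the test rejects with probability tending to one. Under $G(n,1/2)$, the probability that such a clique exists tends to zero. Since $\pi'=o(n^{-1/2})$, this contradicts Assumption 1. ∎

## 5 Discussion

Spectral decay is invariant under relabeling of the population, but it is sensitive to reweighting. Hölder smoothness behaves in the opposite way. Theorems 1 and 2 give the statistical cost of reweighting for every sampling density. Theorems 4 and 5 show that the optimality of USVT also depends on the sampling distribution. So does the absence of a computational gap, if the planted clique conjecture holds.

We have not determined the polynomial-time rate for every $P$. Our lower bounds are $\Psi_n$ and, conditionally, $\Gamma_n$, while our polynomial-time upper bound is $\Phi_n\log n$. For $\alpha\le1$ we have $\Gamma_n\le n^{-1/2}\lesssim\Psi_n$, so Theorem 5 gives no gap, although USVT can still be polynomially suboptimal. We do not know whether another efficient method attains $\Psi_n$ in that range.

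## A Proofs of the Lemmas

### A.1 Upper Bound Lemmas

*Proof of Lemma 7.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$. Let $r$ be the number of them that are at least $\tau/2$, and let $X_r$ be the rank-$r$ truncation of $X$. Weyl's inequality gives $\operatorname{rank}H_\tau(Y)\le r$. Also
$$\|H_\tau(Y)-X_r\|_{op}\le\tau+\tau/2+\tau/2=2\tau .$$
Hence $\|H_\tau(Y)-X_r\|_F^2\le8r\tau^2$, and
$$\|H_\tau(Y)-X\|_F^2\le16r\tau^2+2\sum_{l>r}s_l^2\le64\sum_l\min\{s_l^2,\tau^2/4\}.$$
Bound the first $\operatorname{rank}N$ terms of the last sum by $\tau^2/4$. The others sum to at most $\|X-N\|_F^2$, by the Eckart–Young theorem. ∎

*Proof of Lemma 8.* (a) Let $(g_l)$ be an orthonormal basis in $L_2(P)$ of the span of $\varphi_1\mathbf 1_T,\dots,\varphi_k\mathbf 1_T$, with each $g_l$ vanishing off $T$. Put
$$f_l(x)=\mathbf 1_S(x)\int W(x,y)g_l(y)\,dP(y),\qquad B(x,y)=\sum_lf_l(x)g_l(y).$$
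For $x\in S$, the function $B(x,\cdot)$ is the orthogonal projection of $W(x,\cdot)\mathbf 1_T$ on this span. It is therefore at least as close to that function as $\sum_{l\le k}\omega_l\varphi_l(x)\varphi_l\mathbf 1_T$ is. Since $p(x)p(y)\le st$ on $S\times T$,
$$\iint_{S\times T}(W-B)^2\,dP\,dP\le st\sum_{l>k}\omega_l^2\lesssim st\,k^{1-2\alpha}.$$
Bessel's inequality gives $\sum_lf_l(x)^2\le P(T)$. By Cauchy–Schwarz, $B(x,x)^2\le P(T)\sum_lg_l(x)^2$. Integrating proves the second bound.

(b) Write $\rho=\rho_i(\sigma)$. Let $j$ be the largest index $j\ge i$ with $(h_ih_j/\sigma)^\gamma\le2^{-i-j}/\sigma$, and put $j=i-1$ if there is none. The inequality fails at $j+1$, so $2^{-i-j}\le2\sigma\rho$. Approximating $W$ by zero on $S_i\times G_j$ thus costs at most $2\sigma\rho$.

If $j=i-1$, take $B_i=0$. Otherwise $h_ih_j\le\sigma\rho^{2\alpha}$. Apply part (a) with $S=S_i$, $T=G_{i-1}\setminus G_j$ and $k=\lceil\rho\rceil$. By (1), the additional error is $\lesssim h_ih_j\lceil\rho\rceil^{1-2\alpha}\le\sigma\rho$. The diagonal bound follows from $P(T)\le2^{1-i}$. ∎

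### A.2 Lower Bound Lemmas

*Proof of Lemma 9.* Define maps $U,V:\mathbb R^k\to L_2([0,1])$ by $Ub=\sum_lb_l\varepsilon_l$ and $Vb=\sum_lb_l\mathbf 1_{T_l}$. Each of the families $(\varepsilon_l)$ and $(\mathbf 1_{T_l})$ is orthogonal in $L_2(P)$. Since $p\ge h_i$ on $X_i$ and $p\ge h_j$ on $Y_j$,
$$\int(Ub)^2dx\le\frac{2^{-i-2}|b|^2}{h_i},\qquad\int(Vb)^2dx\le\frac{2^{-j-2}|b|^2}{kh_j}.$$
The operator of $Q_{ijk}$ is $UV^*+VU^*$. It has rank at most $2k$ and norm at most $2\|U\|\|V\|$. ∎

*Proof of Lemma 10.* The kernel takes values in $[0,2c]$, so it is a graphon and $|\omega_1|\le2c$. Let $m\ge2$. The $k_r$ with $k_r\le m/8$ sum to less than $m/4$. The corresponding terms and the constant term therefore have total rank less than $1+m/2\le m$. Hence
$$|\omega_m|\le c\sum_{k_r>m/8}k_r^{-\alpha}\le\frac{c\,8^\alpha}{1-2^{-\alpha}}\,m^{-\alpha}.$$
Take $c$ small enough. ∎

## B Proofs for the Examples and Corollaries

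*Example 1.* Here $h_i=(1-b)2^{is}$. Put $\lambda=\gamma s/(1+\gamma s)$ and $a=\gamma(1+s)/(1+\gamma s)<1$. The inequality $\min\{x,y\}\le x^\lambda y^{1-\lambda}$ gives $\kappa_i\lesssim(n2^i)^a$ and $n\Phi_n\lesssim n^a$. Taking $i=1$ and $2^j\asymp n^{1-a}$ gives matching lower bounds for $\kappa_1$ and $n\Phi_n$. Finally, $1-a=(2\alpha-1)/(2\alpha+s)$.

*Example 2.* If $2^{-i}<\mu$, then $h_i=t$. Otherwise $h_i\in[1/2,1]$. For $2^{-i}\ge\mu$,
$$\kappa_i\lesssim2^{i\gamma}\big[n^\gamma+\min\{n\mu,(nt)^\gamma\}\big],$$
and the two sides have the same order at $i=1$. This gives the first two terms of (3).

For $2^{-i}<\mu$, we have $\kappa_i=\min\{n2^{-i},(n2^it^2)^\gamma\}$. Then $2^{-i}\kappa_i$ decreases geometrically, and the first such index gives the third term.

For $\Phi_n$, maximize separately over the pairs $(i,j)$ for which none, one or both of $2^{-i}$ and $2^{-j}$ are below $\mu$. In each case the smallest indices are best.

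*Example 3.* Let $F$ be the standard normal distribution function. Then $p(x)=\exp(\theta F^{-1}(x)-\theta^2/2)$, and
$$h_i=\exp\big(\theta^2/2+\theta F^{-1}(1-2^{-i})\big)\asymp\exp\big(\theta\sqrt{2i\log2}\big).$$
Since $\kappa_i\le(2^ih_i/h_1)^\gamma\kappa_1$, we have $n\Psi_n\asymp\kappa_1$. The two terms defining $\kappa_1$ cross at $j\log2=(1-\gamma)\log n+O(\sqrt{\log n})$. For $\gamma<1/2$, those defining $\Gamma_n$ cross at $i\log2=(1/2-\gamma)\log n+O(\sqrt{\log n})$. The error terms change the square roots by $O(1)$, so substitution gives the stated orders.

*Proof of Corollary 3.* If $p\le t$, then $\kappa_i\le(n2^it^2)^\gamma$. Together with (2), this gives $\Psi_n\asymp n^{\gamma-1}$. If $p$ is not essentially bounded, then $h_j\to\infty$, and $\liminf_nn^{-\gamma}\kappa_1\ge h_j^\gamma$ for every $j$. In part (b), $h_i=n^\alpha$ for all $i$, so $\kappa_1=n/2$. Apply Theorems 1 and 2. ∎

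*Proof of Corollary 6.* The hypothesis implies $\mu\sqrt n\ge1$, and hence $(nt^2)^\gamma\le n\mu^2$. Both minima in (3) are therefore attained by their second terms. The index with $\mu/2\le2^{-i}<\mu$ gives $n\Gamma_n\ge(nt^2)^\gamma/2$. Apply Theorems 1, 2 and 5, and the last assertion of Theorem 4. ∎

## C Auxiliary Results

**Proposition C.1** (Vershynin, 2018, Theorem 4.4.5 and Corollary 4.4.8). There is an absolute constant $C_1\ge1$ with the following property. Let $Z$ be a random matrix whose larger dimension is $m$ and whose entries are centered and bounded by $2$ in absolute value. Suppose that the entries are independent, or that $Z$ is symmetric with independent entries on and above the diagonal. Then
$$\Pr(\|Z\|_{op}>C_1\sqrt m)\le4e^{-m}.$$

**Proposition C.2.** Let $\zeta$ be a uniform sign, and let an observation have density $q_\pm$ given $\zeta=\pm1$. Every estimator $\hat\zeta$ satisfies
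$$E(\hat\zeta-\zeta)^2\ge\tfrac12e^{-\mathrm{KL}(q_+\|q_-)}.$$

*Proof.* The expected posterior variance is $\int2q_+q_-/(q_++q_-)\ge\int\min(q_+,q_-)$. The last integral is at least $\frac12e^{-\mathrm{KL}(q_+\|q_-)}$ by Lemma 2.6 of Tsybakov (2009). ∎
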